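# Sharp Thresholds for Maximum Entropy Ranking from Comparisons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise comparisons do not determine a distribution over rankings, and a principled choice is the consistent distribution of maximum entropy. Ammar and Shah made this distribution a basis for rank aggregation, but their method for learning it takes exponential time. The distribution is described by a skew-symmetric $n\times n$ matrix $A$ of weights. We locate, in terms of the spectral norm $\|A\|$, the point at which sampling, inference and learning become intractable.

All three tasks take polynomial time when $\|A\|\le(1-\epsilon)\pi/\ln n$, and they become NP-hard at a constant multiple of this bound. The algorithm also works when entropy is measured relative to an arbitrary Thurstone model, and there the constant $\pi$ is exact. The logarithm is caused by the items' scores and not by Condorcet cycles. When all Borda scores are tied and the rows of $A$ are small, the threshold is exactly $\|A\|=\pi$.

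**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Statistical Computing

**Keywords:** Ranking, Maximum Entropy, Gibbs Sampling, Computational Thresholds

## 1. INTRODUCTION

Suppose that we know, for each pair of items, what fraction of a population prefers one to the other. We would like to know how often an item is among the top $k$, or how often it is chosen from a given menu. These are questions about a distribution over complete rankings, and the comparisons leave that distribution undetermined.

Ammar and Shah [2] proposed to use the maximum entropy (max-ent) distribution consistent with the data. It has $O(n^2)$ parameters and accommodates cyclic preferences. They learn it by gradient ascent, using an oracle for its marginals. For data on the positions of items, the oracle reduces to approximating a permanent. For comparison data, their bound on its cost is exponential in roughly $n^3$. This leaves the question of when the approach is computationally feasible for comparisons.

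We answer this question in terms of the spectral norm of the weights, a measure of size that lets weights of opposite signs cancel. Table 1 gives the bounds on $\|A\|$. Here $\epsilon>0$ is arbitrary and $\beta_0$ is an absolute constant.

| Setting | Polynomial time | NP-hard |
|---|---|---|
| Max-ent model | $(1-\epsilon)\pi/\ln n$ | $\beta_0/\ln n$ |
| Max-ent relative to a Thurstone model | $(1-\epsilon)\pi/\ln n$ | $(1+\epsilon)\pi/\ln n$ |
| Max-ent model, tied scores, small rows | $(1-\epsilon)\pi$ | $(1+\epsilon)\pi$ |

**Table 1: The thresholds.**

**Related Work.** The max-ent model for comparisons is the Babington Smith model of statistics [16]. Known efficient cases include Bradley–Terry weights, which reduce to the permanent [15], and weights that uniformly favor one ordering, treated by Gheissari, Lee and Vigoda [13]. Greaves and Zhu settled Fill's conjecture for monotone weights (see [13, §1.1]). In all these cases the weights agree with a single ordering. Efficient sampling under general conditions is listed as open in [13].

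Criteria for general spin systems allow cycles; see Leake and Li [17] and the references there. Applied here, they require the matrix $(|A_{ij}|)$ to have bounded norm. For dense weights with random signs this permits entries of order $1/n$, whereas Theorem 1 permits order $1/(\sqrt n\ln n)$. Neither condition contains the other.

Signed spectral conditions are known for Ising models [9, 21], with hardness results in [12]. Like Wang [21], we use the Bakry–Émery method [5] and separate a signed first-order term from a second-order error. Our reductions use mean-field gadgets in the spirit of [12]. For rankings there is a further obstacle. Comparing two real numbers acts on matrices as triangular truncation, whose norm grows as $(\ln n)/\pi$ [3].

With three equal groups of identical items, the tied-score model is the ABC model of statistical physics. Its phase transition was found by Clincy, Derrida and Evans [8] and studied rigorously in [4, 6]. In our normalization it occurs at $\|A\|=\pi$, so the constant is known for that example. We show that it governs computation for all tied-score models with small rows, however many distinct items they contain.

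**Our contributions.** We give two samplers that use $O(n\log n)$ single-item updates, and we prove the corresponding hardness results. The same thresholds hold for fitting the model to data.

The main difficulty is reaching the constant $\pi$ for tied scores. Contraction arguments examine every configuration, and rare configurations produce the logarithm. We therefore run a modified chain that contracts everywhere. We then use a sharp inequality on the circle to prove that the modification is almost never active under the true distribution.

## 2. MODEL AND PROBLEM STATEMENT

**Model.** Give item $i$ a latent value $x_i\in\mathbb R$, and let $\sigma$ rank the items by increasing value. A *reference* is a product $\rho$ of atomless laws $\rho_1,\dots,\rho_n$. For a real skew-symmetric matrix $A$, put

$$H_A(x)=\sum_{i<j}A_{ij}\operatorname{sgn}(x_j-x_i),\qquad \mu_A(dx)=\frac{e^{H_A(x)}}{Z(A)}\,\rho(dx).$$

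For the *uniform reference*, each $\rho_i$ is uniform on $[0,1)$. The law of $\sigma$ is then the max-ent model of [2], with $A_{ij}=(\lambda_{i<j}-\lambda_{j<i})/2$. For a *Thurstone reference*, the $\rho_i$ are translates of one law. In general, $\mu_A$ is the law closest to $\rho$ in relative entropy among those with the same comparison probabilities.

Let $\delta(A)$ be the largest Euclidean norm of a row of $A$, so that $\delta(A)\le\|A\|$. Call $A$ *balanced* if every row sums to zero.

**Data.** If a fraction $c_{ij}$ prefers $i$ to $j$, the *margin* is $D_{ij}=c_{ij}-c_{ji}$. The Borda score of $i$, called the $\ell_1$ score in [2], is proportional to $\sum_{j\ne i}c_{ij}$. Write $\langle A,D\rangle=\sum_{i<j}A_{ij}D_{ij}$. The margins of $\mu_A$ are $m(A)=\nabla\ln Z(A)$, and the max-ent weights maximize the concave function

$$F_D(A)=\langle A,D\rangle-\ln Z(A).$$

**Goal.** For a class $\mathcal K$ of matrices, we consider four tasks at accuracy $\xi$.

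- *Sampling:* given $A\in\mathcal K$, sample $\sigma$ within total variation $\xi$.
- *Inference:* given $A\in\mathcal K$, compute $m(A)$ entrywise within $\xi$.
- *Counting:* given $A\in\mathcal K$, compute $\ln Z(A)$ within $\xi$.
- *Fitting:* given any skew-symmetric $D$ with entries in $[-1,1]$, find a point of $\mathcal K$ at which $F_D$ is within $\xi$ of its maximum over $\mathcal K$.

A task is *tractable* if, for each fixed $d$, a randomized polynomial-time algorithm achieves accuracy and failure probability $n^{-d}$.

**Remarks.** If $D=m(A^*)$ with $A^*\in\mathcal K$, then $F_D(A^*)-F_D(A)=\mathrm{KL}(\mu_{A^*}\|\mu_A)$. Fitting followed by sampling therefore estimates the top-$k$ and choice probabilities of the exact max-ent distribution. For a general reference, we assume that the distribution function of each $\rho_i$ can be evaluated and inverted.

**Result outline.** Section 3 states the results on sampling and hardness. Section 4 applies them to learning, Section 5 discusses cost, and Section 6 contains the proofs.

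## 3. MAIN RESULTS

### 3.1 General Comparisons

The *field* on item $i$ is the step function

$$h_i(s;x)=\sum_jA_{ij}\operatorname{sgn}(x_j-s).$$

The *Gibbs sampler* redraws each $x_i$, at rate one in continuous time, from the law proportional to $e^{h_i(s;x)}\rho_i(ds)$. It leaves $\mu_A$ invariant.

THEOREM 1. *For every $\epsilon\in(0,1)$ there are $C,c,n_0>0$ with the following property. Let $n\ge n_0$ and $\|A\|\le(1-\epsilon)\pi/\ln n$. For every reference and initial state, the law of the Gibbs sampler at time $t$ is within total variation $Cn^{3/2}e^{-ct}$ of $\mu_A$.*

The reference may express arbitrarily strong preferences. Only the correction to it is restricted.

### 3.2 Tied Scores

When all Borda scores are equal, the data consist entirely of cyclic preferences. This case has a simple description in terms of the weights.

LEMMA 1. *For the uniform reference, the Borda scores of $\mu_A$ are all equal if and only if $A$ is balanced.*

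Fix a small $\tau>0$. Let $\chi$ be the odd function whose derivative is $1$ on $[0,\tau]$, $2-z/\tau$ for $z\in[\tau,2\tau]$, and $0$ beyond. The *clipped sampler* updates each item $i$ at rate one as follows:

1. Subtract from $h_i(\cdot\,;x)$ its mean over $[0,1)$, and call the result $h$.
2. Redraw $x_i$ from the density on $[0,1)$ proportional to $e^{\chi(h(s))}$.

THEOREM 2. *For every $\epsilon\in(0,1)$ there are $\tau,C,c>0$ with the following property. Let the reference be uniform, and let $A$ be balanced with $\|A\|\le(1-\epsilon)\pi$. From every initial state, the law of the clipped sampler at time $t$ is within total variation*

$$Cn^3\big(e^{-ct}+e^{-c/\delta(A)}\big)$$

*of $\mu_A$.*

If $\delta(A)=o(1/\ln n)$, the second term is smaller than every inverse polynomial. No bound is placed on the absolute row sums of $A$.

#### Why $\pi$?

Let $\mathbb T=\mathbb R/\mathbb Z$. For a bounded function $y$ on $\mathbb T$, write $p(y)=e^y/\int e^y$. The following lemma is a form of an inequality of Exner, Harrell and Loss [10]. We include a proof.

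LEMMA 2. *If $y$ is absolutely continuous on $\mathbb T$ and $y'\in L^2$, then*

$$\|p(y)-1\|_2\le\frac{\|y'\|_2}{2\pi}.$$

*If equality holds, then $1/p(y)$ is a trigonometric polynomial.*

Suppose that the items' densities deviate from uniform by $v=(v_1,\dots,v_n)$. The resulting mean fields have derivative $-2Av$. By Lemma 2, the items respond with a deviation of norm at most $\|A\|\,\|v\|/\pi$. This holds however large $v$ is.

### 3.3 Hardness

THEOREM 3. *It is NP-hard to approximate $\ln Z(A)$ within additive error $1$ in each of the following cases.*

*(a) $\|A\|\le(1+\epsilon)\pi/\ln n$ for any fixed $\epsilon>0$, with a Thurstone reference whose noise is uniform on two intervals.*

*(b) $\|A\|\le\beta_0/\ln n$ and $\delta(A)\le n^{-c}$, with the uniform reference, for some absolute constants $\beta_0,c>0$.*

THEOREM 4. *Fix $\epsilon>0$ and take the uniform reference. It is NP-hard to approximate $\ln Z(A)$ within additive error $1$ for balanced $A$ with $\|A\|\le(1+\epsilon)\pi$ and $\delta(A)=O(n^{-1/4})$.*

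Thus Theorem 2 has the best possible constant. By Theorem 3(b), its balance assumption cannot be dropped.

## 4. LEARNING THE MAX-ENT MODEL

Consider the convex classes

$$\mathcal A_\beta=\{A:\|A\|\le\beta/\ln n\},\qquad \mathcal B_\beta=\{A\text{ balanced}:\|A\|\le\beta,\ \delta(A)\le(\ln n)^{-2}\}.$$

We add a projection to the gradient method of [2], so that every iterate can be sampled.

**Algorithm 1** Fitting over a class $\mathcal K$

1. Set $A^1=0$.
2. For $t=1,\dots,T$, estimate $m(A^t)$ by a sample average $\hat m^t$. Let $A^{t+1}$ be the Euclidean projection of $A^t+(D-\hat m^t)/\sqrt{nT}$ onto $\mathcal K$.
3. Return the average of $A^1,\dots,A^T$.

THEOREM 5. *For $\beta<\pi$, all four tasks are tractable on $\mathcal A_\beta$ with any reference, and on $\mathcal B_\beta$ with the uniform reference. Unless $\mathrm{NP}=\mathrm{RP}$, none of them is tractable on*

- *$\mathcal A_\beta$ with Thurstone references, for $\beta>\pi$;*
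- *$\mathcal A_{\beta_0}$ with the uniform reference;*
- *$\mathcal B_\beta$ with the uniform reference, for $\beta>\pi$.*

## 5. SCALABILITY

Each field has at most $n$ pieces. If the latent values are kept sorted, an update takes $O(n)$ operations, counting arithmetic and access to the reference at unit cost. A sample at inverse-polynomial accuracy therefore takes $O(n^2\log n)$ expected operations, which is nearly linear in the size of $A$. We have not optimized the running time of Algorithm 1, and we report no experiments.

## 6. PROOFS

### 6.1 Proof of Lemma 1

Moving the first item $i$ of a ranking to the end changes $H_A$ by $-2\sum_jA_{ij}$. So the law of $\sigma$ is invariant under cyclic shifts exactly when $A$ is balanced. Invariance makes every item's position uniform, and hence ties the scores.

Conversely, tied scores mean that $\mathsf E\sigma(i)$ does not depend on $i$. Averaging over cyclic shifts turns $\operatorname{sgn}(\sigma(j)-\sigma(i))$ into

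$$\operatorname{sgn}(\sigma(j)-\sigma(i))-2(\sigma(j)-\sigma(i))/n.$$

The averaged law therefore has the same margins, and its entropy is no smaller. Since the max-ent law is unique, it is invariant. □

### 6.2 Proof of Lemma 2

Put $p=p(y)$ and change variables to $u=\int_0^sp$. The function $z(u)=\sqrt{p(s)}\,e^{\mathrm i\pi s}$ satisfies $z(u+1)=-z(u)$. Its Fourier frequencies are odd multiples of $\pi$, so

$$\tfrac14\int y'^2\,ds+\pi^2=\int_0^1|z'(u)|^2du\ \ge\ \pi^2\int_0^1|z|^2du=\pi^2\int p^2\,ds.$$

This is the claimed inequality. Under equality, $z(u)$ is a real-linear function of $e^{\mathrm i\pi u}$. That map is invertible because $z$ never vanishes. If $\Lambda$ is its inverse, then $|\Lambda z|=1$, so $1/p(s)=|\Lambda e^{\mathrm i\pi s}|^2$. □

### 6.3 Two Lemmas for the Samplers

Write $x^{i\to s}$ for $x$ with its $i$th coordinate replaced by $s$, and $\operatorname{osc}$ for supremum minus infimum. Define

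$$\|\nabla f\|=\sup_x\Big(\sum_i\big[\operatorname{osc}_sf(x^{i\to s})\big]^2\Big)^{1/2}.$$

Then $\operatorname{osc}f\le n\|\nabla f\|$ and $\|\nabla f\|\le\sqrt n\operatorname{osc}f$.

Consider a chain that redraws each $x_j$ at rate one from a law $p_j(\cdot\,|x)$ not depending on $x_j$. It need not be reversible. Let $\mathcal L$ be its generator and $P_t=e^{t\mathcal L}$. Fix $\kappa\ge0$ and a probability measure $\lambda$. For a tuple $g=(g_i)$ of bounded functions of one variable, put

$$|g|_*^2=\sum_i\big[(\operatorname{osc}g_i)^2+\kappa\operatorname{Var}_\lambda g_i\big],\qquad (T_xg)_i(s)=\sum_{j\ne i}\int g_j(z)\,p_j(dz|x^{i\to s}).$$

LEMMA 3. *Let $\gamma\in(0,1)$. Suppose that*

*(a) $|T_xg|_*\le(1-\gamma)|g|_*$ for all $x$ and $g$;*

*(b) the density of $p_j(\cdot\,|x^{i\to s})$ relative to $p_j(\cdot\,|x)$ is always within $\vartheta_{ij}$ of $1$, where $\sum_j\vartheta_{ij}^2\le\vartheta^2:=\gamma^2/(72(4+\kappa))$ for each $i$.*

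*Then $\|\nabla P_tf\|\le\sqrt{2+2\kappa}\,e^{-\gamma t/4}\|\nabla f\|$ for every bounded $f$. Consequently the chain has a unique stationary law, and its total variation distance from that law at time $t$ is at most $\sqrt{2+2\kappa}\,n^{3/2}e^{-\gamma t/4}$.*

PROOF. Let $g_i(x)$ be the function $s\mapsto P_tf(x^{i\to s})$, which does not depend on $x_i$. For $j\ne i$ put $w_{ij}^z=g_i(x^{j\to z})-g_i(x)$. Modulo constants in $s$,

$$\partial_tg_i(s)=-g_i(s)+\sum_{j\ne i}\int w_{ij}^z(s)\,p_j(dz|x^{i\to s}).$$

Since $w_{ij}^z(x_i)=g_j(z)-P_tf(x)$, this can be written, again modulo constants, as

$$\partial_tg_i=\mathcal Lg_i-g_i+(T_xg)_i+e_i,\tag{1}$$

where

$$e_i(s)=\sum_{j\ne i}\int\big[w_{ij}^z(s)-w_{ij}^z(x_i)\big]\big[p_j(dz|x^{i\to s})-p_j(dz|x)\big].$$

We have $e_i(x_i)=0$. By (b) and Cauchy–Schwarz,

$$e_i(s)^2\le\vartheta^2\sum_{j\ne i}\int\big[w_{ij}^z(s)-w_{ij}^z(x_i)\big]^2p_j(dz|x).\tag{2}$$

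Put $\alpha=\gamma/6$ and $\theta=\alpha/(4+\kappa)$. Fix points $a_i,a_i'$ and define quadratic forms

$$N_i(v)=\int(v(s)-v(x_i))^2\,(2\delta_{a_i}+2\delta_{a_i'}+\kappa\lambda)(ds),$$

$$Q_i(v)=(v(a_i)-v(a_i'))^2+\kappa\operatorname{Var}_\lambda v+\theta N_i(v).$$

They satisfy $\theta N_i\le Q_i\le2N_i$ and $\theta N_i(v)\le\alpha(\operatorname{osc}v)^2$. Let $Q=\sum_iQ_i$, let $G(t,x)=Q(g(x))$, and let $\Gamma(t)$ be the supremum of $G$ over $x,a,a'$. Then

$$\sup_x|g(x)|_*^2\le\Gamma\le(1+\alpha)\sup_x|g(x)|_*^2.\tag{3}$$

Set $W=\sum_{i\ne j}\int Q_i(w_{ij}^z)\,p_j(dz|x)$. A jump of $x_j$ adds $w_{ij}^z$ to $g_i$ for $i\neq j$. It leaves $g_j$ unchanged and lowers $Q_j(g_j)$ by at most $\alpha(\operatorname{osc}g_j)^2$. Hence

$$\mathcal LG\ge2Q(g,\mathcal Lg)+W-\alpha\Gamma.$$

By (2), $Q(e)\le2\vartheta^2W/\theta=\alpha W$, so $2Q(g,e)\le W+\alpha\Gamma$. By (a), $2Q(g,T_xg)\le G+(1-\gamma+\alpha)\Gamma$. Combining these bounds with (1) gives

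$$(\partial_t-\mathcal L)G\le-G+(1-\gamma/2)\Gamma.$$

Because $P_t$ is a Markov operator, it follows that

$$e^t\Gamma(t)\le\Gamma(0)+(1-\gamma/2)\int_0^te^r\Gamma(r)\,dr.$$

Grönwall's inequality yields $\Gamma(t)\le e^{-\gamma t/2}\Gamma(0)$, and (3) gives the gradient bound. Applying it to $0\le f\le1$ bounds $\operatorname{osc}P_tf$ and proves the last assertion. □

For both of our samplers, changing $x_i$ changes the log density of the update law of $x_j$ by at most $4|A_{ij}|$. So (b) holds with $\vartheta_{ij}=8|A_{ij}|$ once $\delta(A)$ is small enough. The next lemma is used to check (a).

LEMMA 4. *Let $\psi$ be odd with $|\psi|\le1$, and let $h_j(z;x)=\sum_iA_{ji}\psi(x_i-z)$. Fix $x$. Suppose that functionals $\Psi_j$ and signed measures $\zeta_j$ satisfy, at $h_j=h_j(\cdot\,;x)$ and for all bounded $v$,*

$$\Big|\Psi_j(h_j+v)-\Psi_j(h_j)-\int v\,d\zeta_j\Big|\le M_j\|v\|_\infty^2.$$

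*Then, modulo constants in $s$,*

$$\sum_j\Psi_j\big(h_j(\cdot\,;x^{i\to s})\big)=\sum_jA_{ij}\int\psi(z-s)\,\zeta_j(dz)+r_i(s),$$

*where $(\sum_i\|r_i\|_\infty^2)^{1/2}\le4\delta(A)^2\|M\|_2$.*

PROOF. The increment of $h_j$ is $A_{ij}[\psi(\cdot-s)-\psi(\cdot-x_i)]$. Thus $|r_i|\le4\sum_jA_{ij}^2M_j$. The symmetric matrix $(A_{ij}^2)$ has row sums, and hence norm, at most $\delta(A)^2$. □

### 6.4 Proof of Theorem 1

Take $\kappa=0$ and $\psi=\operatorname{sgn}$. Let $\Psi_j(h)$ be the mean of $g_j$ under the law proportional to $e^h\rho_j$. Its first two derivatives in a direction $v$ are $\operatorname{Cov}(g_j,v)$ and $\mathsf E[(g_j-\mathsf Eg_j)(v-\mathsf Ev)^2]$. So Lemma 4 applies with $\zeta_j=(g_j-\mathsf Eg_j)\,p_j$ and $M_j=\operatorname{osc}g_j$. The remainders contribute at most $8\|A\|^2|g|_*$ to $|T_xg|_*$.

The positive and negative parts of $\zeta_j$ have the same mass

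$$v_j=\tfrac12\mathsf E|g_j-\mathsf Eg_j|\le\tfrac14\operatorname{osc}g_j.$$

Draw $z_j$ and $z_j'$ from these two parts, normalized. The seminorm of the main term is the supremum of $\mathsf E\sum_{ij}u_iA_{ij}v_jX_{ij}$ over unit vectors $u$ and points $s_i,s_i'$, where

$$X_{ij}=\operatorname{sgn}(z_j-s_i)-\operatorname{sgn}(z_j'-s_i)-\operatorname{sgn}(z_j-s_i')+\operatorname{sgn}(z_j'-s_i').$$

Fix a realization. Replace the $4n$ points by integers in $[1,4n]$, preserving order and ties. With $N=4n+1$, the discrete Fourier expansion of the sawtooth is

$$\operatorname{sgn}(d)-\frac{2d}N=\sum_{k=1}^{2n}c_k\sin\frac{2\pi kd}N\quad(|d|<N),\qquad 0<c_k=\frac2N\cot\frac{\pi k}N\le\frac2{\pi k}.$$

The linear terms cancel in $X_{ij}$. Therefore $X_{ij}=\operatorname{Im}\sum_kc_k\overline{a_{ik}}\,b_{jk}$, where

$$a_{ik}=e^{2\pi\mathrm iks_i/N}-e^{2\pi\mathrm iks_i'/N}$$

and $b_{jk}$ is defined in the same way from $z_j,z_j'$. Young's inequality [22] states that $\sum_{k\le K}\cos(k\theta)/k\ge-1$ for all $K$ and $\theta$. With $\theta=2\pi(s_i-s_i')/N$, it gives

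$$\sum_kc_k|a_{ik}|^2\le\frac4\pi\sum_{k\le2n}\frac{1-\cos k\theta}k\le\frac4\pi(\ln n+3),$$

and likewise for $b$. Bound the $k$th bilinear term using $\|A\|$, and apply Cauchy–Schwarz over $k$. This yields

$$\Big|\sum_{ij}u_iA_{ij}v_jX_{ij}\Big|\le\frac4\pi(\ln n+3)\,\|A\|\,\|v\|_2.$$

Since $\|v\|_2\le|g|_*/4$, for large $n$ we obtain

$$|T_xg|_*\le\Big(\frac{\ln n+3}\pi\|A\|+8\|A\|^2\Big)|g|_*\le(1-\epsilon/2)|g|_*.$$

Also $\delta(A)\le\|A\|\to0$, so Lemma 3 applies. □

### 6.5 Proof of Theorem 2

Write $\delta=\delta(A)$. Until $\tau$ is fixed in Step 5, the constants $C,c$ depend only on $\epsilon$, and $\tau$ is sufficiently small in terms of $\epsilon$. We may assume $0<\delta\le\tau^3$, and hence $n\ge3$. Indeed, the case $A=0$ is immediate, and for $\delta>\tau^3$ the theorem holds by enlarging its constant $C$.

**Step 1: the circle.** Identify $[0,1)$ with $\mathbb T$. Let $\psi$ be the periodic function with $\psi(z)=1-2z$ on $(0,1)$ and $\psi(0)=0$. For $s,z\in[0,1)$ we have $\psi(z-s)=\operatorname{sgn}(z-s)-2(z-s)$. By balance, the centered field is

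$$h_i(s;x)=\sum_jA_{ij}\psi(x_j-s),$$

and $h_i$ denotes this centered field from now on. On $\mathcal H=L^2(\mathbb T)^n$ define the self-adjoint operator

$$(\mathsf Kv)_i(s)=\sum_jA_{ij}\int\psi(z-s)v_j(z)\,dz.$$

It annihilates constants, and each $(\mathsf Kv)_i$ has mean zero. Moreover $(\mathsf Kv)'=-2A(v-\int v)$. A mean-zero function $y$ on $\mathbb T$ satisfies Wirtinger's inequality $\|y\|_2\le\|y'\|_2/2\pi$, and also $\|y\|_\infty\le\operatorname{osc}y\le\|y'\|_2/2$. Hence

$$\|(\mathsf Kv)'\|\le2\pi(1-\epsilon)\|v\|,\qquad\|\mathsf K\|\le1-\epsilon,\qquad\sum_i[\operatorname{osc}(\mathsf Kv)_i]^2\le\pi^2\|v\|^2.\tag{4}$$

Let $\mathcal L$ be the generator of the Gibbs sampler. Let $\tilde{\mathcal L}$ and $\tilde P_t$ belong to the clipped sampler, whose update densities are $\tilde p_j=p(\chi\circ h_j)\in[e^{-4\tau},e^{4\tau}]$.

**Step 2: the clipped sampler contracts.** In Lemma 3, take $\lambda$ uniform and $\kappa=2\pi^2/\epsilon$. Apply Lemma 4 to $\Psi_j(h)=\int g_j\,p(\chi\circ h)$. The measure $\zeta_j$ has density

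$$\chi'(h_j)\,\tilde p_j\Big(g_j-\int g_j\tilde p_j\Big),$$

whose $L^2$ norm is at most $e^{4\tau}(\operatorname{Var}_\lambda g_j)^{1/2}$. Since $\chi'$ is $1/\tau$-Lipschitz, we may take $M_j=C\tau^{-1}(\operatorname{Var}_\lambda g_j)^{1/2}$. The main term is $\mathsf K\zeta$. Using (4) and $\sum_j\operatorname{Var}_\lambda g_j\le|g|_*^2/\kappa$, we get

$$|T_xg|_*\le\Big(e^{4\tau}\sqrt{\epsilon/2+(1-\epsilon)^2}+C\delta^2/\tau\Big)|g|_*\le(1-\epsilon/8)|g|_*.$$

Lemma 3 now gives

$$\|\nabla\tilde P_tf\|\le Ce^{-ct}\|\nabla f\|,\tag{5}$$

together with convergence to a unique stationary law $\tilde\mu$. It remains to compare $\tilde\mu$ with $\mu_A$.

**Step 3: a decomposition of the fields.** Define $\mathcal H$-valued functions $q$ and $b$ of $x$ by

$$q_j=\tilde p_j-1-\Big(\chi\circ h_j-\int\chi\circ h_j\Big),\qquad p(h_j)=1+h_j+q_j+b_j.$$

Then $\|q_j\|_\infty\le C\tau^2$, and $b_j=0$ whenever $\|h_j\|_\infty\le\tau$.

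For $u\in\mathcal H$, apply Lemma 4 to $\langle u,q\rangle$. This time $\zeta_j$ has density

$$\chi'(h_j)\Big[\tilde p_j\Big(u_j-\int u_j\tilde p_j\Big)-\Big(u_j-\int u_j\Big)\Big].$$

Its norm is at most $C\tau\|u_j\|_2$, and $M_j\le C\|u_j\|_2/\tau$. By (4) and $\delta\le\tau^3$,

$$\|\nabla\langle u,q\rangle\|\le C\tau\|u\|.\tag{6}$$

By uniqueness, $\tilde\mu$ is invariant under a common rotation of all coordinates. Thus $\mathsf E_{\tilde\mu}q_j$ is a constant function. Its integral is zero, so $\mathsf E_{\tilde\mu}q=0$. It follows that $\tilde P_rq\to0$ exponentially fast, uniformly in $x$.

Define $R(x)\le\sqrt n$ by $R^2=\sum_jd_{\mathrm{TV}}(p(h_j),\tilde p_j)^2$. For every bounded $f$,

$$|(\mathcal L-\tilde{\mathcal L})f(x)|\le R(x)\,\|\nabla f\|.\tag{7}$$

Let $(x_t)_{t\in\mathbb R}$ be the stationary *unclipped* Gibbs sampler, so that each $x_t$ has law $\mu_A$. Put $U_r=e^{-r(I-\mathsf K)}$, which has norm at most $e^{-\epsilon r}$. Define bounded stationary processes

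$$S_t=\int_0^\infty\big[(\mathcal L-\tilde{\mathcal L})\tilde P_rq\big](x_{t-r})\,dr,\qquad Y_t=\int_0^\infty U_r\big[b(x_{t-r})+S_{t-r}\big]\,dr.$$

By (5)–(7), $\|S_t\|\le C\tau\int_0^\infty e^{-cr}R(x_{t-r})\,dr$. Also $\dot Y=-Y+(\mathsf KY+b+S)$, so $Y_0$ is an exponentially weighted average of the past values of $\mathsf KY+b+S$. Stationarity gives

$$\mathsf E\|Y_0\|\le\mathsf E\big[\|\mathsf KY_0+b(x_0)\|+C\tau R(x_0)\big].\tag{8}$$

We also need a crude moment bound. Since $H_A$ depends only on the ranking, the unordered set of latent values under $\mu_A$ consists of $n$ independent uniform points. Let $\ell_i$ be the length of the arc between the two neighbors of item $i$ that contains it. The density $p(h_i)$ is constant on that arc, so its value at the position of item $i$ is at most $1/\ell_i$. The expectation of this value is $\mathsf E\|p(h_i)\|_2^2$. Such arcs of a uniform sample have law $\mathrm{Beta}(2,n-2)$, so

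$$\sum_i\mathsf E\|p(h_i)\|_2^2\le\mathsf E\sum_i\ell_i^{-1}=n(n-1).$$

Together with $\|h_i\|_\infty\le\delta\sqrt n$, this gives

$$\mathsf E\|b(x_0)\|^2+\mathsf E\|Y_0\|^2\le Cn^2.\tag{9}$$

**Step 4: the residual $\eta=h(x_0)-\mathsf KY_0$ is uniformly small.** Directly from the definitions,

$$\mathcal Lh=\mathsf Kp(h)-h=-(I-\mathsf K)h+\mathsf K(q+b).$$

Consequently the function

$$\mathbf f_r=U_rh+\int_0^rU_t\mathsf K\tilde P_{r-t}q\,dt$$

satisfies

$$(\mathcal L-\partial_r)\mathbf f_r=\mathsf K\Big[U_rb+\int_0^rU_t(\mathcal L-\tilde{\mathcal L})\tilde P_{r-t}q\,dt\Big].$$

Evaluating at $x_{-r}$ and integrating over $r\ge0$ gives exactly $\mathsf KY_0$.

Fix $i$ and $s$, and let $f_r=(\mathbf f_r)_i(s)$. We have $(\mathsf Kv)_i(s)=\langle u,v\rangle$, where $u_j=A_{ij}\psi(\cdot-s)$ and $\|u\|\le\delta$. Write $U_r=e^{-r}I+\mathsf KV_r$, where $V_r=\int_0^re^{t-r}U_t\,dt$ has norm at most $re^{-\epsilon r}$. Then

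$$f_r=e^{-r}h_i(s)+\langle V_ru,h\rangle+\int_0^r\tilde P_{r-t}\langle U_tu,q\rangle\,dt.$$

In particular $f_r\to0$ uniformly. We have $\|\nabla h_i(s)\|\le2\delta$. Also $\langle v,h(x)\rangle=\sum_j(\mathsf Kv)_j(x_j)$, so $\|\nabla\langle v,h\rangle\|\le\pi\|v\|$ by (4). With (5) and (6), this shows that $\|\nabla f_r\|\le C\delta e^{-cr}$.

Apply Dynkin's formula to $f_{-t}(x_t)$ on $[-T,0]$ and let $T\to\infty$. It expresses $\eta_i(s)$ as a limit of terminal values of martingales started at zero. Their jumps are at most $C\delta$, and their predictable quadratic variations are at most $\int_0^\infty\|\nabla f_r\|^2dr\le C\delta^2$. For a martingale with jumps at most $J$ and predictable quadratic variation at most $V$, the probability of exceeding $a$ in absolute value is at most $2\exp(-a^2/(2V+2Ja))$ [20]. Thus

$$\mathbb P\big(|\eta_i(s)|>\tau^2/3\big)\le2e^{-c\tau^2/\delta}.$$

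Divide $\mathbb T$ into $N$ equal cells and apply this bound at their endpoints. Except with probability $n^2/N$, no cell contains two latent values. In that case each $h_i$ varies by at most $2\delta\le\tau^2/3$ on a cell. By (4), $(\mathsf KY_0)_i$ varies by at most $2\pi\|Y_0\|N^{-1/2}$ on a cell. By (9), this exceeds $\tau^2/3$ with probability at most $Cn^2/(\tau^4N)$. Taking $N=\lceil e^{c\tau^2/2\delta}\rceil$ and decreasing $c$, we find that the event $\mathcal E=\{\max_i\|\eta_i\|_\infty>\tau^2\}$ satisfies

$$\mathbb P(\mathcal E)\le C\tau^{-4}n^2e^{-c\tau^2/\delta}.\tag{10}$$

**Step 5: $Y_0$ is negligible.** Work outside $\mathcal E$, and put $y=(\mathsf KY_0)_i$, so that $h_i=y+\eta_i$. We claim that

$$\|y+b_i\|_2\le(1+C\tau)\frac{\|y'\|_2}{2\pi}.\tag{11}$$

If $\|h_i\|_\infty\le\tau$, then $b_i=0$ and Wirtinger's inequality applies. Otherwise $\|y\|_\infty\ge\tau/2$, so $\|y'\|_2\ge\tau$. We have $y+b_i=p(y+\eta_i)-1-\eta_i-q_i$, and $|p(y+\eta_i)-p(y)|\le C\tau^2p(y)$ pointwise. Hence

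$$\|y+b_i\|_2\le(1+C\tau^2)\|p(y)-1\|_2+C\tau^2.$$

Lemma 2 and $\|y'\|_2\ge\tau$ now give (11).

Summing the squares of (11) and using (4), we obtain $\|\mathsf KY_0+b\|\le(1-\epsilon+C\tau)\|Y_0\|$ outside $\mathcal E$. There we also have

$$d_{\mathrm{TV}}(p(h_i),\tilde p_i)\le\|h_i-\chi\circ h_i\|_\infty\le(\|h_i\|_\infty-\tau)_+\le\|y\|_\infty,$$

so $R\le\pi\|Y_0\|$. On $\mathcal E$ we use (9) and Cauchy–Schwarz. Inequality (8) becomes

$$\mathsf E\|Y_0\|\le(1-\epsilon+C\tau)\,\mathsf E\|Y_0\|+Cn\sqrt{\mathbb P(\mathcal E)}.$$

Fix $\tau$ small enough for the preceding steps and so that $C\tau\le\epsilon/2$. By (10), both $\mathsf E\|Y_0\|$ and $\mathsf ER$ are at most $Cn^2e^{-c/\delta}$.

We finish with the generator comparison of Stein's method, as in [7]. For $0\le f\le1$, stationarity, (5) and (7) give

$$|\mathsf E_{\mu_A}f-\mathsf E_{\tilde\mu}f|=\Big|\int_0^\infty\mathsf E_{\mu_A}(\mathcal L-\tilde{\mathcal L})\tilde P_tf\,dt\Big|\le C\sqrt n\,\mathsf ER\le Cn^3e^{-c/\delta}.$$

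Together with Step 2, this proves the theorem. □

### 6.6 Two Lemmas for the Reductions

For laws $\nu,\nu'$, let $\omega(\nu,\nu')=\iint\operatorname{sgn}(z-s)\,\nu(ds)\,\nu'(dz)$. Given a skew-symmetric $k\times k$ matrix $B$ and references $\rho_1,\dots,\rho_k$, define

$$\Phi(B)=\sup_{\nu_1,\dots,\nu_k}\Big[\sum_{a<b}B_{ab}\,\omega(\nu_a,\nu_b)-\sum_a\mathrm{KL}(\nu_a\|\rho_a)\Big].$$

The *$N$-fold blow-up* $A$ of $B$ has $N$ copies of each type $a$, each with reference $\rho_a$. It has weight $B_{ab}/N$ between copies of $a$ and $b$. Thus $\|A\|=\|B\|$ and $\delta(A)\le\|B\|/\sqrt N$.

LEMMA 5. *If the absolute row sums of $B$ are at most $L$ and $N\ge4$, then*

$$N^{-1}\ln Z(A)=\Phi(B)+O_L(kN^{-1/4}).$$

PROOF. We use the conditioning argument for mean-field bounds; see [14]. The variational principle says that $\ln Z=\max_\nu[\mathsf E_\nu H_A-\mathrm{KL}(\nu\|\rho)]$, with the maximum at $\mu_A$. Product measures give $\ln Z\ge N\Phi(B)$.

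For the upper bound, work under $\mu_A$ and reveal the first $r$ copies of every type. The remaining copies of type $a$ have a common conditional law $\nu_a^r$. Put $d_a(r)=\mathsf E\,\mathrm{KL}(\nu_a^r\|\rho_a)$. Conditional densities are at most $e^{2L}$, so $0\le d_a(r)\le2L$.

The increment $I_a=d_a(r+1)-d_a(r)\ge0$ is the conditional mutual information between the last copy of $a$ and all the $(r+1)$st copies. Some $r\le\sqrt N$ therefore has $\sum_aI_a\le2Lk/\sqrt N$. By exchangeability and Pinsker's inequality, the margin between types $a$ and $b$ is within $\sqrt{2I_a}$ of $\mathsf E\,\omega(\nu_a^r,\nu_b^r)$. By the chain rule and the monotonicity of $d_a$,

$$\mathrm{KL}(\mu_A\|\rho)\ge(N-r)\sum_ad_a(r).$$

Hence $N^{-1}\ln Z\le\Phi(B)+L\sum_a\sqrt{2I_a}+2Lkr/N$, and Cauchy–Schwarz completes the proof. □

LEMMA 6. *Let $\phi$ be a function on a bounded metric space, with maximum $\phi^*$ and set of maximizers $\mathcal M$. Suppose that every maximizing sequence approaches $\mathcal M$, and that $Q$ is symmetric and Lipschitz in each argument. Then, as $\eta\downarrow0$, uniformly over graphs of bounded degree with $m$ vertices and edge set $E$,*

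$$\sup_z\Big[\sum_v\phi(z_v)-\eta\sum_{vw\in E}Q(z_v,z_w)\Big]=m\phi^*-\eta\inf_{z\in\mathcal M^m}\sum_{vw\in E}Q(z_v,z_w)+o(\eta)m.$$

PROOF. The lower bound is immediate. Moving each $z_v$ into $\mathcal M$ shows that the excess is at most

$$m\sup_z\big[C\eta\operatorname{dist}(z,\mathcal M)-(\phi^*-\phi(z))\big].$$

The bracket is positive only if $\phi^*-\phi(z)=O(\eta)$, which forces $\operatorname{dist}(z,\mathcal M)=o(1)$. □

Below, constants such as $\phi^*$ do not depend on the input graph. They are needed only to fixed precision, so they can be built into the reductions.

### 6.7 Proof of Theorem 3

**(a)** For some $\gamma_0>0$, it is NP-hard to approximate the maximum cut of a cubic graph on $m$ vertices within $\gamma_0m$ [1]. Let $G$ be the adjacency matrix of such a graph. Put $J=\beta(I-\eta G)$, with rational constants $\beta>1$ and $0<\eta\le1/3$, so that $J\succeq0$.

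Let $M=m^K$ for a constant integer $K$, and let $\ell=\lceil\ln M\rceil$. There are $k=mM$ types $(v,i)$, where $v$ is a vertex and $1\le i\le M$. Type $(v,i)$ has reference uniform on $[i,i+1]\cup[M+i,M+i+1]$. These laws are translates of one another. Set

$$B_{(v,i),(w,j)}=\frac{J_{vw}}{(j-i)\ell}\quad(i\ne j),$$

and set the entry to zero if $i=j$. The absolute row sums are bounded. Let $A$ be the $m$-fold blow-up, so that $n=m^{K+2}$. Hilbert's inequality states that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Thus

$$\|A\|\le\beta(1+3\eta)(1+2/K)\,\pi/\ln n.$$

Choose $\beta$ and $K$ so that this is at most $(1+\epsilon)\pi/\ln n$ for all small $\eta$.

For a law $\nu_a$, let $z_a$ be its mass on the upper interval minus its mass on the lower one. Given $z_a=z$, the least relative entropy is

$$\mathcal I(z)=\tfrac{1+z}2\ln(1+z)+\tfrac{1-z}2\ln(1-z).$$

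For $a=(v,i)$ and $b=(w,j)$ with $i\ne j$,

$$\omega(\nu_a,\nu_b)=\operatorname{sgn}(j-i)\frac{1+z_az_b}2+\frac{z_b-z_a}2.$$

The linear terms contribute $O(k/\ell)$ in total, because $\sum_i|\sum_{j\ne i}(j-i)^{-1}|=O(M)$. Put $W_{ij}=1/(2\ell|i-j|)$ and $W_{ii}=0$. Up to an explicit additive term and an error $o(k)$, $\Phi(B)$ equals

$$\max_z\Big[\tfrac12z^{\mathsf T}(J\otimes W)z-\sum_a\mathcal I(z_a)\Big].$$

The row sums of $W$ are at most $1+o(1)$, so $J\otimes W\preceq(1+o(1))J\otimes I$. Their average is $1-o(1)$, so vectors constant in $i$ attain the resulting upper bound up to $o(k)$. The maximum is therefore

$$M\max_{z\in[-1,1]^m}\Big[\sum_v\phi(z_v)-\beta\eta\sum_{vw\in E}z_vz_w\Big]+o(k),\qquad\phi(z)=\tfrac\beta2z^2-\mathcal I(z).$$

As $\beta>1$, the maximizers of $\phi$ are two points $\pm z_*\ne0$. By Lemma 6, the inner maximum is

$$m\phi^*+\beta\eta z_*^2\big(2\operatorname{maxcut}(G)-|E|\big)+o(\eta)m.$$

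Fix $\eta$ small. By Lemma 5, an estimate of $\ln Z(A)$ within $o(n)$ gives the maximum cut within $\gamma_0m$ for large $m$.

**(b)** Start with the instance from (a) for $\epsilon=1$, and let $n_0$ be its number of items. An increasing affine map places all its intervals in $[3/2,2]$. If the two intervals of item $i$ have centers $a_i$ and $b_i$, replace its reference by the density on $[1,e]$ proportional to

$$\exp\big(-n_0^3(y-a_i)^2(y-b_i)^2\big).$$

This gives the two intervals equal mass, and gives their complement mass $e^{-\Omega(n_0)}$. Within the intervals, $H_A$ depends only on which interval each item occupies. Changing one coordinate changes $H_A$ by $O(1)$. Replacing the references one at a time therefore changes $\ln Z$ by $o(1)$ in total.

Substitute $y=e^x$, which preserves order. Let $\Lambda_d$ be the distribution function of the density proportional to $e^{dx}$ on $[0,1]$. The reference of item $i$ is now proportional to

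$$\exp\Big(\sum_{d=0}^4c_{id}\,(1-2\Lambda_d(x))\Big),$$

with polynomially bounded coefficients.

Such factors can be produced by extra items. Given a vector $c$, add $N'\ge n_0^2\|c\|_1^2$ items with distribution function $\Lambda$, and give each the weight $A_{i,\mathrm{new}}=c_i/N'$. By Jensen's inequality and Hoeffding's lemma, integrating them out multiplies the density by

$$\exp\Big(\sum_ic_i(1-2\Lambda(x_i))+\theta(x)\Big),\qquad0\le\theta(x)\le\frac{\|c\|_1^2}{2N'}\le\frac1{n_0^2}.$$

The added weights have spectral norm $\|c\|_2/\sqrt{N'}\le1/n_0$.

Five such additions, one for each $d$, let us give the original items uniform references. The added items have densities proportional to $e^{dx}$. A sixth addition, with $\Lambda(x)=x$, lets us make these uniform too. The final instance has $n\le n_0^{O(1)}$ items and satisfies

$$\|A\|\le\frac{2\pi}{\ln n_0}+\frac6{n_0}\le\frac{\beta_0}{\ln n},\qquad\delta(A)\le\frac{\|B\|}{\sqrt m}+\frac6{n_0}\le n^{-c}.$$

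Its $\ln Z$ equals the original one up to $o(1)$ and the logarithms of the normalizing constants. These constants are one-dimensional integrals, computable to the required accuracy in polynomial time. Rounding the weights to polynomially many digits has negligible effect. □

### 6.8 Proof of Theorem 4

**A hard problem on the circle.** For a graph $G$ on $m$ vertices, let

$$\operatorname{val}(G)=\min\sum_{vw\in E}\langle z_v,z_w\rangle,$$

the minimum being over unit vectors in $\mathbb R^2$. We first show that, on graphs of bounded degree, this is NP-hard to approximate within $\gamma_1m$ for some $\gamma_1>0$.

For some $\gamma_0>0$, it is NP-hard to distinguish 3-colorable graphs of bounded degree from those in which every 3-coloring leaves a $\gamma_0$ fraction of the edges monochromatic [18, 11]. Take such a graph, with edge set $E_0$ and no isolated vertices. Form $G$ by completing each edge $e$ to a triangle with a new vertex. That triangle contributes $(\xi_e^2-3)/2$, where $\xi_e$ is the length of the sum of its three vectors. A proper coloring makes every $\xi_e$ zero.

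Conversely, color the vectors by a randomly rotated partition of the circle into three equal arcs. An edge whose endpoints are at angle $\theta\in[0,\pi]$ is monochromatic with probability

$$(1-3\theta/2\pi)_+\le(2\cos(\theta/2)-1)_+\le\xi_e.$$

In the second case, therefore, $\sum_e\xi_e\ge\gamma_0|E_0|$, and so $\sum_e\xi_e^2\ge\gamma_0^2|E_0|$. This is the required gap.

**The gadget.** Let $\Theta$ be the skew-symmetric $3\times3$ matrix with $\Theta_{12}=\Theta_{23}=\Theta_{31}=\pi/\sqrt3$. It is balanced and has norm $\pi$. Let $\mathsf K$ be the operator of Section 6.5 built from $\Theta$. By Fourier expansion, its eigenvalues are $0$ and $\pm1/d$ for $d\ge1$. The eigenspace for $1$ is a real plane, on which the translations of $\mathbb T$ act as all rotations. Let $\Pi$ be the orthogonal projection onto it.

For triples of densities and $\beta>1$, put

$$Q(\nu,\nu')=\sum_{a,b}\Theta_{ab}\,\omega(\nu_a,\nu_b')=\langle\nu,\mathsf K\nu'\rangle,\qquad\phi(\nu)=\frac\beta2Q(\nu,\nu)-\sum_a\int\nu_a\ln\nu_a.$$

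The form $Q$ is Lipschitz for the uniform distance between distribution functions. Bounded relative entropy makes these functions equicontinuous, and relative entropy is lower semicontinuous. By the Arzelà–Ascoli theorem, $\phi$ satisfies the hypotheses of Lemma 6.

Its set of maximizers $\mathcal M$ is compact and translation invariant. It excludes the uniform triple, since for $u$ in the range of $\Pi$,

$$\phi(1+tu)=\tfrac12(\beta-1)t^2\|u\|^2+O(t^3).$$

We claim that the maximizers converge uniformly to $1$ as $\beta\downarrow1$. Optimizing one component at a time shows that a maximizer satisfies $\nu_a=p(\beta(\mathsf K\nu)_a)$. These densities are uniformly bounded, and hence uniformly Lipschitz. Any limit point satisfies the same equation with $\beta=1$. For such a limit, Lemma 2 gives

$$\|\nu-1\|\le\frac{\|(\mathsf K\nu)'\|}{2\pi}\le\|\nu-1\|.$$

Equality holds in each component, so each $1/\nu_a$ is a trigonometric polynomial. The columns of $\Theta$ sum to zero, so $\nu_1\nu_2\nu_3$ is constant. Degrees add under multiplication, which forces $\nu=1$. This proves the claim.

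For a maximizer put $u=\nu-1$. Since $\|\mathsf Ku\|_\infty\le\pi\|u\|$, expanding the equation $1+u=p(\beta\mathsf Ku)$ gives $\|(I-\mathsf K)u\|=o(\|u\|)$ as $\beta\downarrow1$. The eigenvalues of $\mathsf K$ other than $1$ are at most $1/2$, so $\|u-\Pi u\|=o(\|u\|)$. Thus $r=\max_{\mathcal M}\|\Pi\nu\|$ is positive, and on $\mathcal M\times\mathcal M$,

$$Q(\nu,\nu')=\langle\Pi\nu,\Pi\nu'\rangle+o(r^2).$$

The set $\Pi\mathcal M$ lies in the disc of radius $r$ and contains its boundary. A function that is affine in each argument attains its minimum over a product of discs on their boundaries. Therefore

$$\min_{\mathcal M^m}\sum_{vw\in E}Q(\nu^v,\nu^w)=r^2\big(\operatorname{val}(G)+o(1)m\big)\qquad(\beta\downarrow1).\tag{12}$$

**The reduction.** Let $B=\beta(I-\eta G)\otimes\Theta$, and let $A$ be its $3m$-fold blow-up. Then $A$ is balanced, $\delta(A)=O(n^{-1/4})$, and

$$\Phi(B)=\sup\Big[\sum_v\phi(\nu^v)-\beta\eta\sum_{vw\in E}Q(\nu^v,\nu^w)\Big].$$

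First fix $\beta<1+\epsilon$, with $\beta\pi/\sqrt3$ rational, so close to $1$ that the $o(1)$ in (12) is below $\gamma_1/3$. Then fix a rational $\eta$ so small that $\|A\|\le(1+\epsilon)\pi$ and the error in Lemma 6 is below $\beta\eta r^2\gamma_1m/3$. By Lemma 5, an estimate of $\ln Z(A)$ within $o(n)$ gives $\operatorname{val}(G)$ within $\gamma_1m$ for large $m$. □

### 6.9 Proof of Theorem 5

Theorems 1 and 2 make sampling tractable for $\beta<\pi$, with bounded $n$ handled by rejection sampling. Each class $\mathcal K$ is convex, contains $0$, and has Euclidean diameter $O(\sqrt n)$. Projection onto it is a semidefinite program. It suffices to prove that sampling gives inference, inference gives fitting, and fitting gives counting. Theorems 3 and 4 then give the negative statements.

Sampling gives inference by averaging. Given inference with entrywise error $\xi$, the standard analysis of projected gradient ascent bounds the error of Algorithm 1 by $O(n^{3/2}(T^{-1/2}+\xi))$. This gives fitting.

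For the last implication we use the duality between max-ent optimization and counting (cf. [19]). Let $F^*(D)=\max_{\mathcal K}F_D$. A fit of accuracy $\xi$ at $D$ is a $\xi$-subgradient of the convex function $F^*$. For $A\in\mathcal K$, the function $F^*(D)-\langle A,D\rangle$ has minimum $-\ln Z(A)$, attained at $D=m(A)$. Projected subgradient descent over the cube of margin matrices comes within $2\xi$ of this minimum after $\mathrm{poly}(n,1/\xi)$ fits. Its output $D$ satisfies

$$\langle B-A,D\rangle\le\ln Z(B)-\ln Z(A)+2\xi\qquad\text{for all }B\in\mathcal K.$$

Apply this at $A_k=kA/K$ for $1\le k<K$, obtaining matrices $D_k$, and take $B=A_{k\pm1}$. Summing over $k$ gives

$$\Big|\frac1K\sum_{k=1}^{K-1}\langle A,D_k\rangle-\ln Z(A)\Big|=O(n^2/K+K\xi).$$

Suitable polynomial choices of $K$ and $1/\xi$ give counting. □

## 7. CONCLUSION

The max-ent approach to comparison data can be carried out in polynomial time under a spectral condition on the weights, with no transitivity assumption. The threshold has order $1/\ln n$, and it equals $\pi/\ln n$ over all Thurstone references. For tied scores and small rows it rises to exactly $\pi$.

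Three questions remain. For the uniform reference and general scores, we have not determined the constant multiplying $1/\ln n$. For tied scores, we do not know whether the condition on the rows, and the error term that comes with it, can be removed. Finally, our hardness result for fitting allows arbitrary margin matrices, and it would be useful to prove it for data generated exactly by the model.
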